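\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\Tin}{\mathsf{T}_{\mathrm{in}}}
\newcommand{\Tout}{\mathsf{T}_{\mathrm{out}}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Proof of Universality for Transformer Neural Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformer neural operators use attention to map functions to functions.
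Calvello, Kovachki, Levine and Stuart showed that they approximate every
continuous operator between $C^s$ spaces, or between Sobolev spaces, uniformly
on compact sets. Their proof is a reduction to the universality theorem of
Lanthaler, Li and Stuart for averaging neural operators, which contains the
difficulty. We give a direct proof of less than a page. Spatial averages of
single neurons distinguish any two inputs. By compactness, finitely many of them
determine the output up to a given error, and a partition of unity turns this
into a smooth function of finitely many variables, which the output layer
approximates. One argument covers both scales of spaces, and it removes the
uniform $L^\infty$ bound assumed in the Sobolev case.
\end{abstract}

\section{Introduction}

The attention mechanism of \citet{vaswani} replaces each term of a sequence by a
weighted mean over the whole sequence, with weights computed from the terms
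themselves. \citet{calvello} let the index range over a domain $D\subset\R^d$, so
that the mean becomes an integral. From the resulting map they build transformer
neural operators, which are parametric maps $\sG(\cdot\,;\theta):\cU\to\cZ$
between spaces of functions on $D$. Their main theoretical result
\citep[Section~5]{calvello} is universality: given a continuous operator
$\sG^\dagger:\cU\to\cZ$, a compact set $B\subset\cU$ and $\epsilon>0$, there are
parameters $\theta$ such that
\begin{equation}\label{eq:goal}
\sup_{u\in B}\bigl\|\sG^\dagger(u)-\sG(u;\theta)\bigr\|_{\cZ}\le\epsilon .
\end{equation}
It is stated once for $\cU=C^s$, $\cZ=C^{s'}$, and once for $\cU=W^{s,p}$,
$\cZ=W^{s',p'}$ with $B$ bounded in $L^\infty$.

Their proof observes that attention with zero queries and keys is the spatial
mean, and then quotes the universality theorem of \citet{lanthaler} for
operators built on that mean. All of the approximation theory lies in the quoted
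theorem. Here we replace it with a short argument. The point is that the averages
computed by attention need not reconstruct the input, nor approximate any
prescribed functional of it. They only have to \emph{tell apart two inputs whose
outputs are far apart}.

\subsection{Literature Review}

\textbf{Averaging Neural Operators.} The closest earlier work is
\citet[Theorems~2.1 and~2.2]{lanthaler}; see also the survey of
\citet{kovachki}. The proof occupies Sections~A.1--A.6 of that paper and has
three stages. First, a boundary-adapted mollification of the inputs is used to
replace $\sG^\dagger$ by a finite sum $\sum_j\alpha_j(u)\eta_j$ whose
coefficients are continuous on all of $L^1$, with separate propositions for
$C^s$ and for $W^{s,p}$. Second, each nonlinear functional $\alpha_j$ is
approximated by an averaging neural operator. Third, a decoding network is
constructed and composed with these. Recent universality results for other
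architectures continue to quote this theorem \citep{wen,abdeljawad}.

\medskip\noindent
\textbf{Transformers on Measures.} \citet{furuya25} use the Stone--Weierstrass
theorem to prove universality of transformers whose context is a probability
measure. \citet{furuya26} carry this over to operator learning by identifying a
function with a measure on its graph. Their results concern compositions of
attention layers and a different mode of approximation from \eqref{eq:goal}.

\medskip\noindent
\textbf{Separation and Partitions of Unity.} Each device in our proof has a
precedent. That integrals of neurons distinguish measures goes back to
\citet{cybenko}, and is used for mean pooling by \citet{smieja} and
\citet{amir}. Point-separating features underlie the universality theorems for
functionals of \citet{stinchcombe}, \citet{pevny} and \citet{ismailov}.
Differentiating a neuron in its weights is a technique of \citet{leshno}. Our
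compactness step is the familiar proof that a continuous function on a compact
subset of a product space nearly depends on finitely many coordinates. Gluing
finitely many values by a partition of unity is the idea of the Schauder
projection; \citet{krylov} use it much as we do, after an orthogonal projection
of inputs from a Hilbert space.

\medskip\noindent
\textbf{This Work.} From \citet{calvello} we keep the choice of zero queries and
keys, and from \citet{lanthaler} the view of the mean as an encoder followed by a
decoder. Our contribution is the short route from there to \eqref{eq:goal}. We
evaluate $\sG^\dagger$ only at elements of $B$. Hence no input is mollified,
expanded in a basis or reconstructed, and no functional is extended to $L^1$.
The encoder is realized exactly, so no error has to be propagated through a
composition of networks.

\subsection{Contributions and Outline}

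\begin{enumerate}
\item\label{c:one} We give a single self-contained proof of both universal
approximation theorems of \citet{calvello}, for exactly their architecture and
their class of activation functions.
\item\label{c:two} The proof needs weaker hypotheses: the inputs may be
unbounded, and may lie in any normed space continuously embedded in $L^1$.
\end{enumerate}

Subsection~\ref{ss:notation} fixes notation, and Sections~\ref{s:attention}
and~\ref{s:tno} recall attention and the architecture. Section~\ref{s:ua}
contains the main result, Theorem~\ref{t:main}, and its proof, which give
contributions~\ref{c:one} and~\ref{c:two}. Appendix~\ref{a:classical} proves the
two textbook lemmas that we use. Appendix~\ref{a:mc}, which the main result does
not need, gives a brief proof of the other two theorems of \citet{calvello}, on
Monte Carlo approximation of attention.

\subsection{Notation}\label{ss:notation}

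We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner
product and norm, $|D|$ for Lebesgue measure and $\|\cdot\|_\infty$ for the
$L^\infty$ norm. The space $C^s(\bar D;\R^r)$ consists of the functions whose
derivatives of order at most $s$ extend continuously from $D$ to $\bar D$, and
$W^{s,p}(D;\R^r)$ is the usual Sobolev space. Throughout, $s,s'\ge0$ are integers
and $p,p'\in[1,\infty)$. As in \citet{calvello}, the activation function
$f\in C^\infty(\R)$ is Lipschitz and is not a polynomial. It acts on vectors
componentwise.

\section{Continuum Attention}\label{s:attention}

\begin{definition}[\citealp{calvello}]\label{d:attention}
Let $u,v$ be vector-valued functions on bounded open sets $D,D'$, and let
$Q,K,V$ be matrices of compatible sizes. Cross-attention is defined, whenever
the integrals converge, by
\[
\sC(u,v)(x)=\frac{\int_{D'}e^{\langle Qu(x),Kv(y)\rangle}\,Vv(y)\dd y}
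{\int_{D'}e^{\langle Qu(x),Kv(y)\rangle}\dd y}.
\]
Self-attention is $\sA(v)=\sC(v,v)$.
\end{definition}

The only property needed for universality is that, for integrable $v$,
\begin{equation}\label{eq:mean}
\sA(v)(x)=\frac1{|D|}\int_D v(y)\dd y\qquad\text{when } Q=K=0,\ V=I.
\end{equation}

\section{Transformer Neural Operators}\label{s:tno}

We use the architecture for which \citet[Section~5]{calvello} state their
theorems. It has one encoder layer, one attention head and no layer
normalization.

\begin{definition}\label{d:tno}
A transformer neural operator is a map
$\sG(\cdot\,;\theta)=\Tout\circ\sE\circ\Tin$, where
\begin{align*}
\Tin(u)(x)&=R_2f\bigl(R_1(u(x),x)+b_R\bigr)+b_R',\\
\sE(v)&=W_2\tilde v+W_3f(W_4\tilde v+b_1)+b_2,\qquad \tilde v=W_1v+\sA(v),\\
\Tout(v)(x)&=P_2f\bigl(P_1(v(x),x)+b_P\bigr)+b_P'.
\end{align*}
The parameter $\theta$ collects $Q,K,V$ and all the matrices and vectors above,
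which may have any compatible finite sizes.
\end{definition}

\section{Universal Approximation by Transformer Neural Operators}\label{s:ua}

In this section $D\subset\R^d$ is a bounded domain with Lipschitz boundary, and
$\cZ$ is either $C^{s'}(\bar D;\R^{r'})$ or $W^{s',p'}(D;\R^{r'})$. We use two
classical facts, each about a single function of finitely many variables. The
first is a case of \citet[Theorem~4.1]{pinkus}; for the Sobolev case of the
second, see \citet[Theorem~3.22]{adams}. Both are proved in
Appendix~\ref{a:classical}.

\begin{lemma}\label{l:net}
Let $g\in C^\infty(\R)$ be non-polynomial, let $F\in C^\infty(\R^\ell;\R^{\ell'})$
and let $k\ge0$. On any compact subset of $\R^\ell$, the function $F$ can be
approximated uniformly, together with its derivatives of order at most $k$, by
finite sums $\xi\mapsto\sum_i e_i\,g(\langle\beta_i,\xi\rangle+c_i)$ with
$e_i\in\R^{\ell'}$, $\beta_i\in\R^\ell$ and $c_i\in\R$.
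\end{lemma}

\begin{lemma}\label{l:smooth}
The restrictions of functions in $C^\infty(\R^d;\R^{r'})$ are dense in $\cZ$.
\end{lemma}

The two universal approximation theorems of \citet{calvello} are contained in
the cases $\cU=C^s(\bar D;\R^r)$ and $\cU=W^{s,p}(D;\R^r)$ of the following
result.

\begin{theorem}\label{t:main}
Let $\cU$ be a normed space continuously embedded in $L^1(D;\R^r)$, let
$B\subset\cU$ be compact, and let $\sG^\dagger:B\to\cZ$ be continuous. For every
$\epsilon>0$ there is a transformer neural operator $\sG(\cdot\,;\theta):\cU\to\cZ$
such that
\[
\sup_{u\in B}\bigl\|\sG^\dagger(u)-\sG(u;\theta)\bigr\|_{\cZ}\le\epsilon .
\]
\end{theorem}

\begin{proof}
It suffices to obtain the bound $3\epsilon$. For
$w=(a,\beta,c)\in\R^r\times\R^d\times\R$, consider the average of one neuron,
\[
\mu_w(u)=\frac1{|D|}\int_D f\bigl(\langle a,u(y)\rangle+\langle\beta,y\rangle+c\bigr)\dd y .
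\]
Since $f$ is Lipschitz, $\mu_w$ is finite and continuous on $L^1$, and hence on
$\cU$.

\medskip\noindent
\emph{Step 1: the averages distinguish inputs.} Suppose that $\mu_w(u)=\mu_w(v)$
for all $w$. As $f'$ is bounded and $u,v\in L^1$, we may differentiate in $a$
under the integral. At $a=0$ this gives
\[
\int_D f'\bigl(\langle\beta,y\rangle+c\bigr)\,\bigl(u(y)-v(y)\bigr)\dd y=0
\qquad\text{for all }\beta,c .
\]
By Lemma~\ref{l:net} with $g=f'$ and $k=0$, the function $u-v$ integrates to zero
against every smooth function. Thus $u=v$.

\medskip\noindent
\emph{Step 2: finitely many averages suffice.} The set
\[
S=\bigl\{(u,v)\in B\times B:\ \|\sG^\dagger(u)-\sG^\dagger(v)\|_{\cZ}\ge\epsilon\bigr\}
\]
is compact, and by Step~1 it is covered by the open sets
$\{(u,v):\mu_w(u)\ne\mu_w(v)\}$. Take a finite subcover, indexed by
$w_1,\dots,w_n$ with $n\ge1$, and put $m=(\mu_{w_1},\dots,\mu_{w_n}):\cU\to\R^n$.
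The continuous function $|m(u)-m(v)|$ is positive on $S$, so it is bounded below
there by some $\delta>0$. In other words, for $u,v\in B$,
\begin{equation}\label{eq:key}
|m(u)-m(v)|<\delta\quad\Longrightarrow\quad
\|\sG^\dagger(u)-\sG^\dagger(v)\|_{\cZ}<\epsilon .
\end{equation}

\medskip\noindent
\emph{Step 3: decoding.} Cover the compact set $m(B)\subset\R^n$ by finitely many
open balls of radius $\delta$ with centers $m(u_j)$, $u_j\in B$. Take smooth
functions $\psi_j\ge0$ on $\R^n$, supported in these balls, with
$\sum_j\psi_j=1$ on $m(B)$. By Lemma~\ref{l:smooth}, choose
$z_j\in C^\infty(\R^d;\R^{r'})$ with $\|z_j-\sG^\dagger(u_j)\|_{\cZ}<\epsilon$, and
set
\[
F(t,x)=\sum_j\psi_j(t)\,z_j(x),\qquad (t,x)\in\R^n\times\R^d .
\]
Let $u\in B$. If $\psi_j(m(u))\ne0$, then
$\|z_j-\sG^\dagger(u)\|_{\cZ}<2\epsilon$ by \eqref{eq:key}. Since
$F(m(u),\cdot)$ is a convex combination of these $z_j$, it too lies within
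$2\epsilon$ of $\sG^\dagger(u)$. Now apply Lemma~\ref{l:net} to $F$ on
$m(B)\times\bar D$, with $g=f$ and $k=s'$. The $\cZ$ norm is at most a constant
times the $C^{s'}(\bar D)$ norm, so we obtain a network
$\Phi(t,x)=P_2f(P_1(t,x)+b_P)$ with
$\|\Phi(t,\cdot)-F(t,\cdot)\|_{\cZ}\le\epsilon$ for all $t\in m(B)$. Therefore
\[
\sup_{u\in B}\bigl\|\sG^\dagger(u)-\Phi(m(u),\cdot)\bigr\|_{\cZ}\le3\epsilon .
\]

Finally, $u\mapsto\Phi(m(u),\cdot)$ is a transformer neural operator. Let the rows
of $(R_1\mid b_R)$ be $w_1,\dots,w_n$, let $P_1,P_2,b_P$ be the weights of $\Phi$,
let $R_2=V=W_2=I$, and set all other parameters to zero. By \eqref{eq:mean},
$\sE(\Tin(u))$ is the constant function $m(u)$, and $\Tout$ maps it to
$\Phi(m(u),\cdot)$.
\end{proof}

\begin{remark}[Averaging Neural Operators]
The argument also reproves Theorems~2.1 and~2.2 of \citet{lanthaler}, without the
$L^\infty$ bound. Their hidden layer applies $f$ after the mean. Pick $c_0$ with
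$f'(c_0)\ne0$, let $b=(c_0,\dots,c_0)\in\R^n$, and take $\eta>0$ so small that
$t\mapsto f(\eta t+b)$ is injective on the bounded set $m(B)$. In Step~2, replace
$m$ by $f(\eta m+b)$ before choosing $\delta$. This new encoder is computed exactly
by their lifting and hidden layers, and Step~3 is unchanged.
\end{remark}

\section{Conclusions}

Universality of transformer neural operators rests on one property of the
architecture: the averages that attention can compute distinguish any two
inputs. Compactness and a partition of unity then reduce the problem to the
approximation of a single smooth function on Euclidean space. Two questions lie
outside this argument, as they lie outside the original theorem.
\begin{enumerate}
\item Step~2 gives no bound on the embedding dimension $n$. Such a bound would
require quantitative assumptions on $B$ and $\sG^\dagger$.
\item We have not treated layer normalization or the patched architectures of
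\citet{calvello}. Steps~2 and~3 apply to any point-separating family of
continuous features, so they may be useful there as well.
\end{enumerate}

\appendix

\section{Proofs of the Classical Lemmas}\label{a:classical}

Both proofs are standard. The first follows \citet{leshno} and \citet{pinkus}.

\begin{proof}[Proof of Lemma~\ref{l:net}]
We may assume that $\ell'=1$ and that the compact set is a closed ball $\Omega$.
Let $\mathcal M$ be the closure in $C^k(\Omega)$ of the finite sums in the
statement. For fixed $c$, the map $\beta\mapsto g(\langle\beta,\cdot\rangle+c)$ is
smooth from $\R^\ell$ into $C^k(\Omega)$. Its values lie in the closed subspace
$\mathcal M$, and hence so do its partial derivatives. At $\beta=0$ these are the
functions $\xi\mapsto g^{(|\alpha|)}(c)\,\xi^\alpha$, where $\alpha$ is a
multi-index of order $|\alpha|$. No derivative of $g$ vanishes identically, so
$\mathcal M$ contains all polynomials. Polynomials approximate $F$ in
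$C^k(\Omega)$ by Weierstrass's argument: cut $F$ off outside a neighborhood of
$\Omega$, convolve with a narrow Gaussian, and truncate the Taylor series of the
resulting entire function.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:smooth}]
Near each boundary point, $D$ is the region above a Lipschitz graph. Hence
$\bar D$ is covered by finitely many open sets $O_i$, with vectors $e_i$, such
that $(\bar D\cap O_i)+te_i\subset D$ for $0<t\le1$. (Take $e_i=0$ in the
interior, and a short upward vector at the boundary.) Choose
$\chi_i\in C_c^\infty(O_i)$ with $\sum_i\chi_i=1$ on $\bar D$. For $z\in\cZ$,
extended by zero, put
\[
z_t=\sum_i\chi_i\,z(\cdot+te_i).
\]
On $D\cap O_i$, the derivatives of $z(\cdot+te_i)$ are translates of those of $z$.
Thus $z_t\to z$ in $\cZ$ as $t\downarrow0$, by uniform continuity in the $C^{s'}$
case and by continuity of translation in $L^{p'}$ in the Sobolev case. For fixed
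$t$, the restriction of $z_t$ to $\bar D$ involves $z$ only on a compact subset of
$D$. Near that subset, the mollifications of $z$ converge to $z$ in $C^{s'}$,
respectively in $W^{s',p'}$. Substituting them for $z$ in the formula gives
functions in $C^\infty(\R^d;\R^{r'})$ that converge to $z_t$ in $\cZ$.
\end{proof}

\section{Monte Carlo Approximation of Attention}\label{a:mc}

Let $y_1,\dots,y_N$ be independent and uniformly distributed on $D'$
(equivalently on $\bar D'$, when $\partial D'$ has measure zero). Define $\sC_N$ by
replacing both integrals in Definition~\ref{d:attention} with sums over these
points. \citet[Section~2]{calvello} show that
$\E\|\sC(u,v)-\sC_N(u,v)\|_\infty\to0$ uniformly on compact sets of continuous
inputs, and likewise for self-attention, which is the case $u=v$. Compact sets are
bounded, so both statements follow from the next proposition. We claim no novelty
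for the existence of such a rate; see \citet{bohbot}, \citet{boursier} and
\citet{baptista}. The proof is the usual one for kernel mean embeddings
\citep{smola}, applied to the exponential kernel.

\begin{proposition}
Let $u,v$ be bounded and measurable, and put $M=\|Vv\|_\infty$ and
$\rho=\|Qu\|_\infty\|Kv\|_\infty$. Then $\|\sC(u,v)\|_\infty\le M$, the function
$\sC(u,v)$ is continuous on $\bar D$ if $u$ is, and
\[
\E\,\|\sC(u,v)-\sC_N(u,v)\|_\infty\le 2Me^{2\rho}N^{-1/2}.
\]
\end{proposition}

\begin{proof}
The vector $\sC(u,v)(x)$ is a weighted mean of $Vv$ and a continuous function of
$Qu(x)$, which gives the first two claims. For a bounded function $h$ from $D'$ to
a Euclidean space, put $\Delta h=\frac1N\sum_jh(y_j)-\E h(y_1)$. By independence,
$\E|\Delta h|^2\le\|h\|_\infty^2/N$. Write $k=Kv$. Expanding the exponential, and
using $\langle q,k\rangle^i=\langle q^{\otimes i},k^{\otimes i}\rangle$ and the
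Cauchy--Schwarz inequality, we find
\begin{equation}\label{eq:series}
\E\sup_{|q|\le\|Qu\|_\infty}\bigl|\Delta\bigl(e^{\langle q,k\rangle}h\bigr)\bigr|
\le\sum_{i\ge0}\frac{\|Qu\|_\infty^i}{i!}\,\E\bigl|\Delta(k^{\otimes i}\otimes h)\bigr|
\le\frac{e^{\rho}\|h\|_\infty}{\sqrt N}.
\end{equation}
For $q=Qu(x)$, the function $e^{\langle q,k\rangle}\bigl(Vv-\sC(u,v)(x)\bigr)$ has
mean zero on $D'$. Hence
\[
\sC_N(u,v)(x)-\sC(u,v)(x)=
\frac{\Delta\bigl(e^{\langle q,k\rangle}Vv\bigr)-\sC(u,v)(x)\,\Delta\bigl(e^{\langle q,k\rangle}\bigr)}
{\frac1N\sum_je^{\langle q,k(y_j)\rangle}} .
\]
The denominator is at least $e^{-\rho}$, and the result follows from
\eqref{eq:series} with $h=Vv$ and $h=1$.
\end{proof}

\end{document}
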